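\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}

\title{SPECTRAL VERSION OF THE STOCHASTIC ERD\H{O}S--R\'ENYI LIMIT THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the random geometric graph with $n$ vertices and mean degree $p\sim C\log n$ on a flat torus of fixed dimension $d$, with bounded non-negative i.i.d.\ vertex weights of mean one. Its weighted degrees are Erd\H{o}s--R\'enyi sums with a random number of terms, and their maximum bounds the largest eigenvalue from above. We determine how far this bound can be improved. Both extreme eigenvalues, divided by $p$, converge with probability 1 to limits given by a variational formula. For the largest eigenvalue the limit is always below the Erd\H{o}s--R\'enyi constant, and it exceeds $1$ for every $C$ if and only if $d\le3$. For the unweighted graph in dimension $4$ it equals $1$ exactly when $C\ge 27/2$. The unweighted threshold is asymptotic to $1/(\sqrt d\log d)$ as $d\to\infty$.
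\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be independent identically distributed (i.i.d.) random variables with exponential moments. Erd\H{o}s and R\'enyi \cite{ER} found the limit of the largest of $n$ moving averages of length $p\sim C\log n$. Khorunzhy \cite{K} extended their theorem to the sums
\begin{equation}\label{sums}
S_i=\xi_i+\xi_{i+1}+\dots+\xi_{i+\lambda_i},
\end{equation}
whose lengths $\lambda_i$ are random with mean $p$. For Poisson lengths his result says that $\max_{i\le n}S_i/p$ converges to the number $\alpha=\alpha(C)>\E\xi$ given by
\begin{equation}\label{alpha}
H(\alpha)=\frac1C,\qquad H(a)=\sup_{t}\,[at-\Phi(t)],\qquad \Phi(t)=\E e^{t\xi}-1 .
\end{equation}
He used maxima of this kind to estimate the spectral norm of a weighted random graph, and asked how the norm depends on $C$ when the mean degree is $C\log n$.

For graphs with independent edges this dependence is now known. The largest adjacency eigenvalue is $(1+o(1))p$ for every $C$ \cite{KS}. The norm of the centred matrix, or of the matrix with bounded centred edge weights, is asymptotically an explicit function of $p$ and the largest row norm \cite{ADK,TY}. These graphs, however, lack one feature of (\ref{sums}): neighbouring sums share most of their terms.

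In this paper we take the graph that has this feature, the random geometric graph. In dimension one, the sum of the vertex weights around a vertex runs over a stretch of consecutive vertices, and the length of the stretch is asymptotically Poisson. We show that in every dimension the spectral norm is governed by the function $H$ of (\ref{alpha}), but not by the constant $\alpha(C)$. For non-negative weights of mean one, the bound by the maximal sum gives the norm $(1+o(1))p$ only as $C\to\infty$. We prove that this restriction cannot be relaxed when $d\le3$, and that it can be when $d\ge4$. For the unweighted graph with $d=4$ the exact border is $p\sim\frac{27}{2}\log n$.

For geometric graphs with $p\sim C\log n$, the limits of the maximal degree and the clique number are in \cite[Chapter 6]{P}, and that of the chromatic number is in \cite{MM}. Work on the spectrum treats the eigenvalue distribution \cite{B,HCA,Ra}, edge eigenvalues of denser graphs \cite{AABR,DH}, and norm bounds up to constants \cite{B,FZ}. We know of no earlier determination of the limits of the extreme adjacency eigenvalues at $p\sim C\log n$.

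Two ideas are taken from elsewhere. The passage from one window to a density profile is that of the functional Erd\H{o}s--R\'enyi laws \cite{Bo,D} and the weighted scan statistics of \cite{MM}. A variational formula with a transition in dimensions $d\ge4$ was found by Merkl and W\"uthrich \cite{MW} for the Laplacian with a weak Poissonian potential. Theirs is the closest precedent for the dichotomy proved here.

\section{Main result and discussion}

Fix $d\ge1$ and $C\in(0,\infty)$, and let $p=p_n\sim C\log n$. Let $B\subset\R^d$ be the Euclidean ball of volume $1$ centred at the origin, and let $r$ be its radius. Take i.i.d.\ uniform points $U_1,U_2,\dots$ of $\R^d/\mathbf{Z}^d$ and dilate the torus to volume $n/p$, so that $U_i$ becomes $X_i=(n/p)^{1/d}U_i$. For $i,j\le n$ put $a_{ij}=1$ if $i\ne j$ and ${\rm dist}(X_i,X_j)\le r$, and $a_{ij}=0$ otherwise.

The weights $\xi_i$ are i.i.d., independent of the points, and satisfy
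\begin{equation}\label{weights}
0\le\xi\le b<\infty,\qquad \E\xi=1,\qquad \E\xi^2=m_2 .
\end{equation}
We study
\[
A=\bigl(\sqrt{\xi_i}\,a_{ij}\sqrt{\xi_j}\bigr)_{i,j\le n},\qquad S_i=\sum_{j}a_{ij}\xi_j .
\]
The matrix $A$ has the same spectrum as $(a_{ij}\xi_j)$, whose row sums are the $S_i$. Hence
\begin{equation}\label{trivial}
\|A\|=\lambda_{\max}(A)\le\max_i S_i .
\end{equation}
On $[1,\infty)$ the function $H$ is finite, convex and increasing. Moreover $H(a)/a\to\infty$ as $a\to\infty$, and $H(1+w)\sim w^2/(2m_2)$ as $w\to0$.

Let $Pf=\one_B*f$ be the averaging operator on $L^2(\R^d)$, and let $\hat P(k)=\int_Be^{ik\cdot x}dx$. Its spectrum is $[-\beta,1]$, where $\beta=-\min\hat P>0$. We have
\begin{equation}\label{kappa}
1-\hat P(k)\le\kappa|k|^2,\qquad 1-\hat P(k)\sim\kappa|k|^2\ \ (k\to0),\qquad \kappa=\frac{r^2}{2(d+2)} .
\end{equation}
For a function $\rho\ge0$ put $K_\rho=\sqrt\rho\,P\sqrt\rho$. For a self-adjoint operator $M$ put $\lambda_\pm(M)=\sup_{\|f\|\le1}\pm\langle f,Mf\rangle$.

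A \emph{profile} is a bounded measurable function $\rho\ge1$ on $\R^d$ that equals $1$ outside a bounded set. Its cost is $\HH(\rho)=\int H(\rho(x))\,dx$. We define
\begin{equation}\label{mu}
\mu_\pm(C)=\sup\bigl\{\lambda_\pm(K_\rho):\ \rho\text{ is a profile},\ \HH(\rho)\le1/C\bigr\}.
\end{equation}

\medskip
\noindent{\bf Theorem 2.1.}
{\it Assume (\ref{weights}). With probability 1,
\begin{equation}\label{limits}
\frac{\max_iS_i}{p}\to\alpha(C),\qquad
\frac{\lambda_{\max}(A)}p\to\mu_+(C),\qquad
\frac{\lambda_{\min}(A)}p\to-\mu_-(C).
\end{equation}
The limits have the following properties.

{\bf i)} For all $d$ and $C$ we have $1\le\mu_+(C)<\alpha(C)$ and $\mu_-(C)>\beta$.

{\bf ii)} If $d\le3$, then $\mu_+(C)>1$ for every $C$. As $C\to\infty$,
\begin{equation}\label{low}
\mu_+(C)-1\sim\Gamma_d\,C^{-2/(4-d)},\qquad
\Gamma_d=\sup_{\|g\|_2=1}\Bigl[\sqrt{2m_2}\,\|g\|_4^2-\kappa\|\nabla g\|_2^2\Bigr].
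\end{equation}

{\bf iii)} If $d\ge4$, there is $C_*(d)\in(0,\infty)$, depending also on the law of $\xi$, such that $\mu_+(C)=1$ if and only if $C\ge C_*(d)$. Moreover $C_*(4)\ge\frac{27}2m_2$.}
\medskip

The constant $\alpha(C)$ is obtained by spending the whole cost $1/C$ on one window. An eigenvector needs many overlapping windows to be heavy at once, and (\ref{mu}) makes them share the cost. This is why (\ref{trivial}) is never asymptotically sharp.

For large $C$ even the order of the excess is different: $\alpha(C)-1\sim\sqrt{2m_2/C}$, while (\ref{low}) gives $C^{-2/3}$, $C^{-1}$ and $C^{-2}$ for $d=1,2,3$. Here $\Gamma_d$ is positive by scaling and finite by the Gagliardo--Nirenberg inequality. For $d\ge4$ and $C\ge C_*(d)$ the excess disappears, although the maximal sum still exceeds $p$ by a constant factor. The lower edge has no such transition. By item (i), the least eigenvalue of $A/p$ leaves the spectrum of $P$ for all $d$ and $C$.

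In Section 4 we show that the bound on $C_*(4)$ is an equality for the unweighted graph.

\section{Proof of Theorem 2.1}

We begin with three elementary facts. First, if $\rho$ is a profile and $\varphi\ge0$ is bounded with bounded support, then the definition of $H$ gives
\begin{equation}\label{ent}
\int\varphi\rho\le\HH(\rho)+\int\Phi(\varphi).
\end{equation}
Also, by Jensen's inequality, $P\rho\le\alpha(C)$ whenever $\HH(\rho)\le1/C$.

Second, let $k$ be a symmetric kernel and let $W,W'\ge0$. The Cauchy--Schwarz inequality gives Schur's bound
\begin{equation}\label{schur}
\|\sqrt W\,k\,\sqrt{W'}\|^2\le\|\,|k|W\|_\infty\,\|\,|k|W'\|_\infty ,
\end{equation}
where $|k|$ is the operator with kernel $|k(x,y)|$. The same holds for matrices.

Third, $\lambda_\pm(K_\rho)$ is non-decreasing in $\rho$. Indeed, if $\rho\le\rho'$, then $K_\rho=DK_{\rho'}D$ with the contraction $D=\sqrt{\rho/\rho'}$. The profile $1+(\rho-1)/(1+\delta)$ dominates $\rho/(1+\delta)$ and, by convexity, costs at most $\HH(\rho)/(1+\delta)$. Therefore
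\begin{equation}\label{cont}
\mu_\pm(C)\le\mu_\pm\bigl(C/(1+\delta)\bigr)\le(1+\delta)\mu_\pm(C).
\end{equation}
In particular $\mu_\pm$ is continuous and non-increasing.

\medskip
\noindent{\bf The limits for a Poisson sample.}
Fix a small $\delta>0$, then a large integer $R$, and then a small $\vep$ with $1/\vep$ an integer. Consider a Poisson process of intensity $q\sim C\log n$ on a torus of volume $n^{1+o(1)}$ whose side is a multiple of $\vep$. We form $A$ and $S_i$ with any radius $r'$ such that $|r'-r|\le\vep$. The events below do not depend on $r'$.

Divide the torus into cubic cells of side $\vep$. A \emph{box} is a cube of side $R$ made of cells. Let $\rho_n$ be the function that equals
\[
\rho_c=\frac1{q\vep^d}\sum_{X_i\in c}\xi_i
\]
on the cell $c$. The $\rho_c$ are independent, and $\log\E\exp(tq\vep^d\rho_c)=q\vep^d\Phi(t)$. For $a\ge1$, Chernoff's bound and Cram\'er's theorem give
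\begin{equation}\label{cramer}
e^{-q\vep^dH(a)-o(q)}\le\Pr\{\rho_c\ge a\}\le e^{-q\vep^dH(a)} .
\end{equation}
So $q\vep^dH(\rho_c\vee1)$ is stochastically dominated by a standard exponential variable. There are $n^{1+o(1)}$ boxes, each with a fixed number of cells. Hence, with probability at least $1-n^{-\delta+o(1)}$,
\begin{equation}\label{good}
\int_QH(\rho_n\vee1)\le\frac{1+\delta}C\quad\text{for every box }Q.
\end{equation}
We work on this event. By Jensen's inequality, any union of cells of volume at most $v$ inside a box has $\rho_n$-mass at most
\[
\omega(v)=v\,H^{-1}\Bigl(\frac{1+\delta}{Cv}\Bigr).
\]
The function $\omega$ is increasing and $\omega(0+)=0$. In particular
\begin{equation}\label{Supper}
\max_iS_i/q\le\omega(1+O(\vep)).
\end{equation}

We next compare $A/q$ with the operator $K_{\rho_n}$ on the torus. Put $k_\vep(x,y)=1$ if the centres of the cells of $x$ and $y$ are within distance $r$, and $k_\vep(x,y)=0$ otherwise. The matrix $(q^{-1}\sqrt{\xi_i}\,k_\vep(X_i,X_j)\sqrt{\xi_j})$ and the operator $\sqrt{\rho_n}\,k_\vep\sqrt{\rho_n}$ have the same non-zero eigenvalues, namely those of $(\vep^d\sqrt{\rho_c}\,k_\vep(c,c')\sqrt{\rho_{c'}})$. For fixed $x$, the indicators of the balls of radii $r$ and $r'$ about $x$ differ from $k_\vep(x,\cdot)$ only on cells of total volume $O(\vep)$, all lying in one box. Applying (\ref{schur}) twice and removing the diagonal, we get
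\begin{equation}\label{compare}
\bigl|\lambda_\pm(A)/q-\lambda_\pm(K_{\rho_n})\bigr|\le2\omega(O(\vep))+b/q .
\end{equation}

Let us bound $\lambda_\pm(K_{\rho_n})$ from above. Summing over all boxes, we have $(\vep/R)^d\sum_Q\one_Q=1$. The kernel of $(\vep/R)^d\sum_Q\one_QK_{\rho_n}\one_Q$ is that of $K_{\rho_n}$ multiplied by $1-O(1/R)$. By (\ref{schur}) the two operators differ in norm by $O(1/R)$, uniformly in $\vep$. Regard each box as a subset of $\R^d$, and dominate $\rho_n\one_Q$ by the profile $(\rho_n\one_Q)\vee1$. Then (\ref{good}) and (\ref{cont}) give
\begin{equation}\label{upper}
\lambda_\pm(K_{\rho_n})\le\max_Q\lambda_\pm(K_{\rho_n\one_Q})+O(1/R)\le(1+\delta)\mu_\pm(C)+O(1/R).
\end{equation}

For the bound from below, fix the sign. By (\ref{cont}) there are a profile $\rho$ with $\HH(\rho)<1/C$ and a bounded unit vector $f$ with bounded support such that $\pm\langle f,K_\rho f\rangle>\mu_\pm(C)-\delta$. These are chosen before $R$, so we may assume that $f$ and $\rho-1$ are supported in a box $Q$. Let $\rho^\vep$ be obtained by averaging $\rho$ over each cell. Then $\HH(\rho^\vep)\le\HH(\rho)$, and $\pm\langle f,K_{\rho^\vep}f\rangle>\mu_\pm(C)-\delta$ for small $\vep$.

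By (\ref{cramer}), the probability that $\rho_n\ge\rho^\vep$ on $Q$ is at least $n^{-C\HH(\rho)-o(1)}$. There are $n^{1+o(1)}$ disjoint boxes. So a translate of this event occurs with probability at least $1-\exp(-n^{c})$ for some $c>0$. Monotonicity then gives
\begin{equation}\label{lower}
\lambda_\pm(K_{\rho_n})>\mu_\pm(C)-\delta .
\end{equation}
Apply the same argument to the profile $1+(\alpha(C)-\delta-1)\one_B$. It produces a point, in a cell at the centre of a translate of $B$, with $S_i/q\ge\alpha(C)-\delta-O(\vep)-b/q$.

Together with (\ref{Supper})--(\ref{lower}), this proves the following. Given $\eta>0$, there are $\vep,c>0$ such that, with probability $1-O(n^{-c})$, the quantities $\max_iS_i/q$ and $\lambda_\pm(A)/q$ are within $\eta$ of $\alpha(C)$ and $\mu_\pm(C)$ for all $|r'-r|\le\vep$.

\medskip
\noindent{\bf Convergence with probability 1.}
Put $n_k=[e^{\sqrt k}]$. Let $N_k^\pm$ be Poisson variables with means $n_k\pm n_k^{3/4}$, independent of the points and weights. Apply the preceding statement to the first $N_k^\pm$ points $U_i$, after dilating the torus so that its side is the multiple of $\vep$ nearest to $(n_k/p_{n_k})^{1/d}$. The probabilities of failure are summable in $k$.

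In these units, the graphs with $n_{k-1}\le n\le n_{k+1}$ use the radius $r+o(1)$. With probability 1, for large $k$ we have $N_k^-\le n\le N_{k+1}^+$ whenever $n_k\le n\le n_{k+1}$. At a fixed radius, $\max_iS_i$ and $\lambda_\pm(A)$ do not decrease when points are added. Since $A$ has trace zero, $\lambda_+(A)=\lambda_{\max}(A)$ and $\lambda_-(A)=-\lambda_{\min}(A)$. Letting $\eta\to0$ proves (\ref{limits}).

\medskip
\noindent{\bf A criterion.}
We shall use the Birman--Schwinger principle in the following form. Let $\rho=1+W$ be a profile and let $z>1$. Then
\begin{equation}\label{BS}
K_\rho\le z\iff\sqrt W\,G_z\sqrt W\le1,\qquad G_z=P(z-P)^{-1}.
\end{equation}
Indeed, $K_\rho\le z$ means $P\le z/\rho$, that is, $zW/\rho\le z-P$. This is equivalent to $\sqrt{W/\rho}\;z(z-P)^{-1}\sqrt{W/\rho}\le1$. It remains to substitute $z(z-P)^{-1}=1+G_z$ and multiply on both sides by $\sqrt\rho$. The same equivalence holds with $-P$ and $-K_\rho$ in place of $P$ and $K_\rho$, for $z>\beta$.

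\medskip
\noindent{\bf Proof of (i).}
The profile $\rho=1$ gives $\mu_+\ge1$. Let $\HH(\rho)\le1/C$, and choose $t>0$ with $t\alpha-\Phi(t)=1/C$. Apply (\ref{ent}) to $\varphi=\frac t2(\one_{B+x}+\one_{B+y})$. With $v=|(B+x)\setminus(B+y)|$ we obtain
\[
\tfrac12\bigl(P\rho(x)+P\rho(y)\bigr)\le\alpha-v\,\frac{\Phi(t)-2\Phi(t/2)}t .
\]
Since $\Phi$ is strictly convex, for $|x-y|\ge r/2$ the right side is at most $\alpha-\eta$, where $\eta>0$ does not depend on $\rho$. So for each $x$, either $P\rho(x)\le\alpha-\eta$, or $P\rho\le\alpha-\eta$ on at least half of $B+x$. In both cases $P(\rho P\rho)(x)\le\alpha^2-\eta/2$. By (\ref{schur}) with $k=P\rho P$ we get $\|K_\rho\|^2\le\alpha^2-\eta/2$. Thus $\mu_+<\alpha$.

For the lower edge we use the known mechanism by which a symbol that is extremal on a sphere creates bound states at any coupling (see e.g.\ \cite{LSW}). The smooth radial function $\hat P$ equals $-\beta$ on a sphere $|k|=k_0>0$, so $\beta+\hat P(k)=O((|k|-k_0)^2)$. Let $D$ be a ball so small that $\hat\one_D\ne0$ on this sphere. The multiplier $-\hat P/(z+\hat P)$ is at least $-1$. By Fatou's lemma,
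\[
\int|\hat\one_D(k)|^2\,\frac{-\hat P(k)}{z+\hat P(k)}\,dk\to+\infty\qquad(z\downarrow\beta).
\]
Take $W=w\one_D$ with $w>0$ so small that $\HH(1+W)\le1/C$. The criterion for $-P$ then fails for some $z>\beta$. Hence $\mu_-(C)>\beta$.

\medskip
\noindent{\bf Lower bounds in (ii) and (iii).}
Fix $g\in C_c^\infty$ with $\|g\|_2=1$, and fix $t>0$. Put
\[
\rho(x)=1+tL^{-2}g(x/L)^2,\qquad f(x)=L^{-d/2}g(x/L)/\sqrt{\rho(x)} .
\]
Then $\|f\|\le1$. As $L\to\infty$, the expansion of $H$ at $1$ and (\ref{kappa}) give
\[
\HH(\rho)\sim L^{d-4}\,\frac{t^2\|g\|_4^4}{2m_2},\qquad
\langle f,(K_\rho-1)f\rangle\ge L^{-2}\bigl(t\|g\|_4^4-\kappa\|\nabla g\|_2^2-o(1)\bigr).
\]
For $d\le3$ take $L^{4-d}=C$ and $t$ slightly below $\sqrt{2m_2}/\|g\|_4^2$. This proves the lower bound in (\ref{low}). By monotonicity, $\mu_+(C)>1$ for every $C$.

For $d=4$ we use the sharp Sobolev inequality of Aubin and Talenti \cite[Theorem 8.3]{LL}:
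\begin{equation}\label{sob}
\sigma\|g\|_4^2\le\|\nabla g\|_2^2,\qquad\sigma^2=32\pi^2/3 .
\end{equation}
Here $r^4=2/\pi^2$ and $\kappa=r^2/12$, so
\begin{equation}\label{427}
(\kappa\sigma)^2=4/27 .
\end{equation}
Take $g$ almost extremal in (\ref{sob}), $t$ slightly below $\sqrt{2m_2/C}/\|g\|_4^2$, and $L$ large. We find that $\mu_+(C)>1$ whenever $\sqrt{2m_2/C}>\kappa\sigma$, that is, whenever $C<\frac{27}2m_2$.

In every dimension, a profile of mass greater than $1$ on $\frac12B$ has $\lambda_+(K_\rho)>1$. So $\mu_+(C)>1$ for small $C$.

\medskip
\noindent{\bf Upper bounds in (ii) and (iii).}
Fix $\eta\in(0,1)$. By (\ref{kappa}), and because $\hat P$ stays away from $1$ outside any neighbourhood of the origin, there is a constant $M$ such that for all $z>1$
\[
(z-P)^{-1}\le M+T^{-1},\qquad T=z-1-(1-\eta)\kappa\Delta .
\]
Let $\HH(1+W)\le1/C$, and write $G_z=z^{-1}P+z^{-1}P(z-P)^{-1}P$. By (\ref{schur}), both $\sqrt WP\sqrt W$ and $\sqrt WP^2\sqrt W$ have norm at most $\alpha-1$. Since $(Pf)^2\le P(f^2)$, it follows that
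\begin{equation}\label{BSbound}
\lambda_+(\sqrt WG_z\sqrt W)\le(1+M)(\alpha-1)+\sup_f\frac{\int(PW)f^2}{\langle f,Tf\rangle}.
\end{equation}
Now let $C\to\infty$. We have $0\le PW\le\alpha-1\to0$, and $\int H(1+PW)\le1/C$ by Jensen's inequality. Hence, uniformly in $W$,
\[
\|PW\|_2^2\le(2m_2+o(1))/C .
\]

If $d\ge4$, these bounds give $\|PW\|_{d/2}\to0$. By the H\"older and Sobolev inequalities, the right side of (\ref{BSbound}) tends to $0$ uniformly in $z>1$. So (\ref{BS}) gives $\mu_+(C)=1$ for large $C$. Together with (\ref{cont}) this proves (iii).

If $d\le3$, rescaling the definition of $\Gamma_d$ gives, for every $a>0$,
\[
a\sqrt{2m_2}\,\|f\|_4^2\le\Gamma_d\,a^{4/(4-d)}\|f\|_2^2+\kappa\|\nabla f\|_2^2 .
\]
Choose $a=(1-\eta)^{-2}C^{-1/2}$ and $z=1+\Gamma_da^{4/(4-d)}$. Then $\langle f,Tf\rangle\ge(1-\eta)a\sqrt{2m_2}\|f\|_4^2$, and the right side of (\ref{BSbound}) is at most $1-\eta+o(1)$. Thus $\mu_+(C)\le z$ for large $C$. Letting $\eta\to0$ gives (\ref{low}), and Theorem 2.1 is proved.\hfill$\Box$

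\section{Applications to random graphs}

We now take $\xi\equiv1$. Then $A$ is the adjacency matrix of the random geometric graph, the $S_i$ are its degrees, and
\[
\Phi(t)=e^t-1,\qquad H(a)=a\log a-a+1 .
\]

\medskip
\noindent{\bf Theorem 4.1.}
{\it Let $\xi\equiv1$.

{\bf i)} $C_*(4)=27/2$. That is, in dimension $4$ we have $\lambda_{\max}(A)/p\to1$ with probability 1 if $C\ge27/2$, and the limit exceeds $1$ if $C<27/2$.

{\bf ii)} $C_*(d)\sim1/(\sqrt d\,\log d)$ as $d\to\infty$.}
\medskip

At the threshold in item (i) the maximal degree is still about $1.41p$. The two items come from different profiles. In dimension $4$ the threshold is approached by a small excess of points spread over many windows. In high dimension it is approached by a small cluster of vertices with a common, heavily populated neighbourhood. The latter is a blown-up star, so in this limit we return to the estimate of the norm by a single row that was used in \cite{K}.

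\medskip
\noindent{\bf Proof of (i).}
Put $h=2/27$. In view of Theorem 2.1, we must show that $K_\rho\le1$ for every profile with $\HH(\rho)\le h$. The Sobolev inequality alone does not suffice, because $H(1+w)$ is smaller than $w^2/2$. We compensate for this loss with the term of order $|k|^4$ in the symbol of $P$.

\smallskip
\emph{Step 1: it suffices to consider $\rho\le2$.}
Suppose that $\lambda_+(K_{\rho_0})>1$ for a profile with $\HH(\rho_0)\le h$. Then $\lambda_+(K_{\rho_0\one_Q})>1$ for some cube $Q$. Consider the functions $\rho\in L^1(Q)$ with $\rho\ge1$ and $\int_QH(\rho)\le h$, extended by zero outside $Q$. They form a closed, convex and uniformly integrable set, which is therefore weakly sequentially compact.

For such $\rho$ the operator $K_\rho$ is Hilbert--Schmidt with a non-negative kernel. So
\[
\lambda_+(K_\rho)=\|K_\rho\|=\inf_m\,({\rm Tr}\,K_\rho^{2m})^{1/2m}.
\]
Each trace is the integral of a bounded function against $\rho^{\otimes2m}$. It is weakly sequentially continuous, since the tensor powers of a weakly convergent sequence are uniformly integrable and converge on product sets. Hence $\lambda_+(K_\rho)$ is upper semicontinuous, and it attains its maximum $\lambda>1$ at some $\rho$.

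Write a non-negative top eigenfunction as $\sqrt\rho\,u$, with $u=0$ outside $Q$. Then $\lambda u=P(\rho u)$ on $Q$, so $u$ is bounded. Normalize $u$ so that $\rho'=e^{u^2}$ satisfies $\int_QH(\rho')=h$. Put $\rho_\tau=(1-\tau)\rho+\tau\rho'$ on $Q$. Testing the inequality $K_{\rho_\tau}\le\lambda$ on $\rho u/\sqrt{\rho_\tau}$ gives
\[
\int_Q\rho u^2\le\int_Q\rho^2u^2/\rho_\tau .
\]
Differentiating at $\tau=0$, we get $\int_Qu^2(\rho-\rho')\ge0$. Since $H'(\rho')=u^2$,
\[
0\ge\int_Q\bigl[H(\rho)-H(\rho')\bigr]\ge\int_Qu^2(\rho-\rho')\ge0 .
\]
By strict convexity, $\rho=e^{u^2}$ on $Q$.

For $u\ge0$, the quantity $ue^{u^2}$ is an increasing concave function of $H(e^{u^2})$, because the ratio of their derivatives, $(1+2u^2)/(2u^3)$, is positive and decreasing. Also $H(\sqrt2)>0.075>h$. Jensen's inequality on a window therefore gives
\[
u\le\lambda u\le P(ue^{u^2})\le\sqrt2\,\sqrt{\log\sqrt2}=\sqrt{\log2}.
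\]
So $\rho\le2$. Extending $\rho$ by $1$ outside $Q$, we obtain a profile $\rho=1+W$ with $0\le W\le1$, $\HH(\rho)\le h$ and $\lambda_+(K_\rho)>1$. The remaining steps show that no such profile exists.

\smallskip
\emph{Step 2: the symbol.}
Put $s=\kappa|k|^2$. We claim that for $z>1$ and $s>0$
\begin{equation}\label{symbol}
\frac{\hat P}{z-\hat P}\le\frac1{s+s^2/2}+\frac1{50}.
\end{equation}
With $y=r|k|$ we have $s=y^2/12$ and
\[
\hat P=\frac{8J_2(y)}{y^2}=\prod_{m\ge1}\Bigl(1-\frac{y^2}{j_m^2}\Bigr),\qquad\sum_{m\ge1}\frac1{j_m^2}=\frac1{12},
\]
where the $j_m$ are the positive zeros of the Bessel function $J_2$. We use the classical values $j_1=5.135\ldots>\sqrt{24}$ and $\max|J_2|=0.486\ldots<1/2$ \cite[Section 9.5 and Table 9.5]{AS}.

For $s\le2$ the product gives $0\le\hat P\le e^{-s}$. So the left side of (\ref{symbol}) is at most $1/(e^s-1)\le1/(s+s^2/2)$. For $s\ge2$ we have $\hat P\le1/(3s)$, so the left side is at most $1/(3s-1)$. Finally,
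\[
\frac1{s+s^2/2}+\frac1{50}-\frac1{3s-1}=\frac{3(s-1)(s-7)^2+9s+47}{50\,s(s+2)(3s-1)}>0 .
\]
This proves (\ref{symbol}).

\smallskip
\emph{Step 3: a pointwise inequality.}
For $0\le w\le1$ and $t\ge0$,
\begin{equation}\label{young}
\frac{wt}{1-w/50}\le H(1+w)+\psi(t),\qquad\psi(t)=\frac{t^2}2+\frac{9t^3}{32}.
\end{equation}
Put $\theta=1-w/50$ and $\ell=\log(1+w)$. We must show that $\psi^*(w/\theta)\le H(1+w)$, where $\psi^*$ is the Legendre transform of $\psi$ on $[0,\infty)$. Both sides vanish at $w=0$. Their derivatives in $w$ are $\theta^{-2}(\psi')^{-1}(w/\theta)$ and $\ell$. So it is enough to check that $w/\theta\le\psi'(\ell\theta^2)$, that is,
\[
w\le\ell\theta^3+\tfrac{27}{32}\ell^2\theta^5 .
\]
The function $(e^\ell-1-\ell)/\ell^2$ is increasing, and it is less than $2/3$ at $\ell=\log2$. Hence $w\le\ell+\frac23\ell^2\le\frac32\ell$. It follows that $\theta^3\ge1-0.06w\ge1-0.09\ell$. Also $\theta^5\ge0.9$. Therefore
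\[
\ell\theta^3+\tfrac{27}{32}\ell^2\theta^5\ge\ell+(0.759-0.09)\ell^2\ge\ell+\tfrac23\ell^2\ge w .
\]

\smallskip
\emph{Step 4: an inequality of Sobolev type.}
Let $V=W/(1-W/50)$. We claim that for real $f\in C_c^\infty(\R^4)$
\begin{equation}\label{form}
\int Vf^2\le\kappa\|\nabla f\|_2^2+\frac{\kappa^2}2\|\Delta f\|_2^2 .
\end{equation}
By homogeneity we may assume that the two terms on the right are $2h\gamma$ and $2h(1-\gamma)$, with $0\le\gamma\le1$. By (\ref{427}) we have $(\kappa\sigma)^2=2h$. So (\ref{sob}) gives $\int f^4\le2h\gamma^2$.

Next use the Cauchy--Schwarz inequality, apply (\ref{sob}) to $f^2$, and integrate by parts:
\[
\int f^6\le\|f\|_4^2\,\|f^2\|_4^2\le\frac{4\|f\|_4^2}{\sigma}\int f^2|\nabla f|^2
=-\frac{4\|f\|_4^2}{3\sigma}\int f^3\Delta f .
\]
Another application of the Cauchy--Schwarz inequality yields
\[
\int f^6\le\frac{16}{9\sigma^2}\,\|\Delta f\|_2^2\int f^4\le\frac{32}9\cdot2h\gamma^2(1-\gamma).
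\]
Now integrate (\ref{young}) with $w=W(x)$ and $t=f(x)^2$:
\[
\int Vf^2\le h+h\gamma^2+2h\gamma^2(1-\gamma)=2h-h(1-\gamma)^2(1+2\gamma)\le2h .
\]
This is (\ref{form}).

\smallskip
\emph{Step 5: conclusion.}
Let $F$ be the Fourier multiplier $s+s^2/2$. By density, (\ref{form}) says that $V\le F$. So $\sqrt V(F+\eta)^{-1}\sqrt V\le1$ for all $\eta>0$. By monotone convergence, $\sqrt VF^{-1}\sqrt V\le1$ as a quadratic form. Equivalently, $\sqrt WF^{-1}\sqrt W\le1-W/50$.

With (\ref{symbol}) this gives $\sqrt WG_z\sqrt W\le1$ for every $z>1$. By (\ref{BS}) we get $K_\rho\le1$, which contradicts Step 1. Item (i) is proved.

\medskip
\noindent{\bf Proof of (ii).}
The number $1/C_*(d)$ is the infimum of $\HH(\rho)$ over the profiles with $\|K_\rho\|>1$. Fix $\eta\in(0,1)$ and let $d\to\infty$.

We first construct a cheap profile. Let $D=(\sqrt d\log d)^{-1}B$. The central section of $B$ has $(d-1)$-dimensional volume $O(\sqrt d/r)$. So $|B\setminus(B+x)|=o(1)$ uniformly in $x\in D$. Put $\rho=(1+\eta)/(\sqrt d\,|D|)$ on $D$, $\rho=\sqrt d$ on $B\setminus D$, and $\rho=1$ elsewhere. Testing $K_\rho$ between $\sqrt\rho\,\one_D$ and $\sqrt\rho\,\one_{B\setminus D}$ gives $\|K_\rho\|\ge\sqrt{1+\eta}-o(1)$. The cost is
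\[
\HH(\rho)\le\int_B\rho\log\rho\le(1+\eta/2+o(1))\sqrt d\log d .
\]

Conversely, let $\HH(1+W)\le h$, where now $h=(1-\eta)\sqrt d\log d$. The kernel of $G_z$ lies between $0$ and that of $G=\sum_{m\ge1}P^m$. By (\ref{BS}) it suffices to show that $\|\sqrt WG\sqrt W\|<1$ for large $d$, uniformly in $W$.

Let $\pi_m$ be the convolution kernel of $P^m$. For $m\ge2$, the sharp Young inequality of Beckner and Brascamp--Lieb \cite[Theorem 4.2]{LL}, iterated, states that
\[
\|f_1*\dots*f_m\|_\infty\le\bigl(\nu^{m-1}/m\bigr)^{d/2}\prod_i\|f_i\|_\nu,\qquad\nu=\frac m{m-1}.
\]
Hence $\pi_m\le\min\{1,(e/m)^{d/2}\}$ and $\|\pi_m\|_2^2=\pi_{2m}(0)\le(e/2m)^{d/2}$. For large $d$ the kernel of $G$ is therefore at most $3$, and the kernel of $G'=G-P$ has $L^2$-norm $O(e^{-d/11})$.

Put $\delta=\eta/20$. Write $W=W_0+W_1+W_2$, where $W_0$ is the restriction of $W$ to $\{W\le e^{\delta d}\}$ and $W_2$ is its restriction to $\{W>d^{(1/2-\delta)d}\}$. Let $h_i=\HH(1+W_i)$, so that $h_0+h_2\le h$. The inequalities $H(1+w)\ge w^2/(2+w)$ and $H(1+w)\ge w(\log w-1)$ give
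\[
\|W_0\|_2^2\le3he^{\delta d},\qquad
\|W_1+W_2\|_1=O\Bigl(\frac{\log d}{\sqrt d}\Bigr),\qquad
\|W_2\|_1\le\frac{(2+o(1))h_2}{(1-2\delta)\,d\log d}.
\]
In particular $e^{\delta d}\|G'W_0\|_\infty=o(1)$ and $\|G(W_1+W_2)\|_\infty=o(1)$. By (\ref{schur}), the operators $\sqrt WG'\sqrt W$ and $\sqrt{W_i}P\sqrt{W_j}$ with $i,j\ge1$ have norm $o(1)$. So does $\sqrt{W_0}P\sqrt{W_0}$, since
\[
\|\sqrt{W_0}P\sqrt{W_0}\|^2\le e^{\delta d}\|\sqrt{W_0}P^2\sqrt{W_0}\|\le e^{\delta d}\|G'W_0\|_\infty .
\]

Two blocks and their adjoints remain. For a bounded set $D$ and $t>0$, inequality (\ref{ent}) gives $\int_DW_0\le(h_0+|D|e^t)/t$. With $D=B+x$ and $e^t=\sqrt d$ we get $PW_0\le2(h_0+\sqrt d)/\log d$. Thus
\begin{equation}\label{star}
\|\sqrt{W_2}P\sqrt{W_0}\|^2\le\|W_2\|_1\|PW_0\|_\infty
\le\frac{4h_0h_2}{(1-2\delta)\,d\log^2d}+o(1)\le1-\eta+o(1).
\end{equation}

For the last block, (\ref{schur}) with $k=PW_0P$ gives
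\[
\|\sqrt{W_1}P\sqrt{W_0}\|^2\le\sup_x\int W_1(y)\Bigl(\int_{(B+x)\cap(B+y)}W_0\Bigr)dy .
\]
The ball $|y-x|\le rd^{-(1-\delta)/2}$ has $W_1$-mass at most $d^{-\delta d/2}$, and the inner integral is always $O(\sqrt d)$. For $y$ outside this ball, the intersection lies in a ball of radius $r(1-d^{\delta-1}/4)^{1/2}$, so its volume is at most $\exp(-d^\delta/8)$. Taking $t=d^\delta/8$, we bound the inner integral there by $8(h+1)d^{-\delta}$. The whole expression is thus $O(d^{-\delta}\log^2d)=o(1)$.

Since $W_0$ and $W_2$ have disjoint supports, the block in (\ref{star}) and its sum with its adjoint have the same norm. Hence $\|\sqrt WG\sqrt W\|\le\sqrt{1-\eta}+o(1)$. Theorem 4.1 is proved.\hfill$\Box$

\medskip
We have not found $C_*(d)$ explicitly for any fixed $d\ge5$. For non-constant weights in dimension $4$ we have proved only that $\frac{27}2m_2\le C_*(4)<\infty$. It would be interesting to describe the laws of $\xi$ for which the lower bound is attained.

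\end{document}
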